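# HARDNESS OF THE SPARSEST APPROXIMATION OF RANDOM DATA USING A GENERAL DICTIONARY

Claude

*Autonomous unpublished manuscript*

□ *Given an $N\times M$ dictionary $A$, let $\mathrm{val}_A(d)$ be the least number of columns needed to approximate $d\in\mathbb R^N$ within a tolerance $\tau$. We ask whether this number can be predicted or attained efficiently when $A$ is part of the input and $d$ is random, with a law fixed in advance. Our main result turns any integer dictionary $B$ with polynomially many columns, together with a Boolean formula of length a small power of $N$, into a dictionary $A$ in polynomial time. If the formula is satisfiable, $A$ reproduces every expansion in $B$ with $o(N/\log N)$ additional columns. If it is not, best $K$-term approximation in $A$ agrees with linear approximation by the first $K$ coordinates, up to an exponentially small error. Both statements hold for every datum, so they apply to every law.*

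*We then take Euclidean norms, $d$ uniform in the ball of radius $\theta$, a fixed $t=\tau/\theta<1$, and $M\le\lambda N$, where $\lambda$ is a large constant or a power of $N$. The typical value of $\mathrm{val}_A(d)$ lies essentially between $N\log(1/t)/\log\lambda$ and $(1-t^2)N$. We show that it is NP-hard to distinguish these two extremes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves by a fixed factor on the second value for all dictionaries that achieve the first. For large constant $\lambda$, a gap of order $\log\lambda$ persists for sparse dictionaries with bounded integer entries.*

**Keywords** Average performance; Best $K$-term approximation; Dictionary; Hardness of approximation; $\ell_0$ norm; Linear approximation; Sparse representations.

**AMS Subject Classification** Primary 41A46, 68Q17; Secondary 90C26, 94A12.

## 1. INTRODUCTION

### 1.1. The Sparsest Approximation

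A dictionary is a real $N\times M$ matrix $A$ of rank $N$. For a norm $\|\cdot\|$, a tolerance $\tau>0$ and a datum $d\in\mathbb R^N$, consider the problem

$$
(\mathscr P_d):\qquad \text{minimize }\ell_0(u)\quad\text{subject to}\quad\|Au-d\|\le\tau ,
$$

where $\ell_0(u)$ counts the nonzero entries of $u$. We write $\mathrm{val}_A(d)$ for its minimum.

### 1.2. Rating a Dictionary by Its Average Performance

Malgouyres and Nikolova [12] proposed to judge a dictionary by the law of $\mathrm{val}_A(d)$ when $d$ is uniform in a ball of radius $\theta$. They computed the leading term of $\mathbb P(\mathrm{val}_A(d)\le K)$ as $\tau/\theta\to0$, with $A$ fixed. Their goals were to compare and tune dictionaries, and to measure practical algorithms against $(\mathscr P_d)$.

Later work describes particular dictionaries in high dimension. The best performance permitted by the size of $A$ is bounded in [1, 13], and Gaussian dictionaries are studied by the replica method in [14]. For a general dictionary and a fixed relative tolerance, two questions remain.

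- Can the typical value of $\mathrm{val}_A(d)$ be estimated efficiently from $A$?
- Can an efficient algorithm come close to $\mathrm{val}_A(d)$ for most data?

### 1.3. Worst Case Hardness

The problem $(\mathscr P_d)$ is NP-hard [5, 15], and sparse solutions of linear systems are hard to approximate [2, 3]. The closest result to ours is due to Foster, Karloff and Thaler [8]. They exclude a factor $2^{(\log M)^{1-\varepsilon}}$ on the sparsity, even with a large residual, unless NP has randomized quasi-polynomial algorithms. The role of the restricted condition number is examined in [11], and lower bounds for noisy regression appear in [10, 18].

In these works the datum is either a vector to which the dictionary is tailored, or a sparse combination of columns plus noise. This does not settle the questions above. A fixed subspace of dimension $K$ captures on average only a fraction $K/N$ of the energy of an isotropic datum, so hiding one good support changes nothing. A dictionary that is much better than linear approximation on such data has exponentially many useful supports, and essentially all of them must be hidden.

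### 1.4. Framework and Notations

For a set $J$ of column indices, $\mathscr A_J$ is the span of the corresponding columns of $A$. We write $F_K$ for the span of the first $K$ coordinate vectors, and

$$
\sigma_K(d;A)=\min_{\ell_0(u)\le K}\|Au-d\|,\qquad e_K(d)=\min_{f\in F_K}\|f-d\| .
$$

These are the errors of nonlinear and of linear approximation. We have $\mathrm{val}_A(d)\le K$ exactly when $\sigma_K(d;A)\le\tau$.

A subspace is *$\zeta$-close to $F_r$* if it equals $\{f+Tf:f\in F_r\}$ for a linear map $T:F_r\to F_r^\perp$ of Euclidean operator norm at most $\zeta$. We use two properties of a dictionary $A$.

- $A$ *simulates $B$ with overhead $k$* if for every $u$ there is $x$ with $Ax=Bu$ and $\ell_0(x)\le\ell_0(u)+k$.
- $A$ is *$\zeta$-linear* if, for every $K\le N$, any $K$ columns span a subspace that is $\zeta$-close to some $F_r$ with $r\le K$, and some $K$ columns span a subspace that is $\zeta$-close to $F_K$.

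Inputs to algorithms are rational and written in binary. A formula is a 3-CNF formula, and it may be padded to any greater length. Logarithms are natural, and $N$ is always assumed to be large enough in terms of the fixed parameters.

### 1.5. Our Contribution

We give a negative answer to both questions of section 1.2.

- Theorem 1 *locks* any integer dictionary $B$ with polynomially many columns behind a formula. The resulting dictionary simulates $B$ with overhead $N2^{-(\log N)^\beta}$ if the formula is satisfiable, and is $\zeta$-linear otherwise. Here $\beta<1$ is any constant and $\zeta$ may be exponentially small.
- The construction does not depend on the data. Corollary 2 therefore gives hardness for every law on which some computable dictionary beats linear approximation by more than this overhead, under mild conditions on the law and the norm.
- Theorem 2 treats the Euclidean ball, with $t=\tau/\theta$ fixed and $M\le\lambda N$, where $\lambda$ is a large constant or a power of $N$. It shows that the best approximation ratio achievable in polynomial time is asymptotically
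$$
\frac{1-t^2}{\log(1/t)}\,\log\lambda , \tag{1}
$$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This ratio is achieved by choosing the support without looking at the datum.
- The dictionaries of Theorems 1 and 2 are very badly conditioned. Theorem 3 obtains (1), up to a factor depending only on $t$, for large constant $\lambda$ and dictionaries with bounded integer entries and boundedly many nonzero entries in each row and column.

In all these results the dictionary is the worst one for the algorithm, and the time spent examining it is counted.

We rely on known probabilistically checkable proofs [6, 7, 16] and, for Theorem 1, on the dispersers of [19]. Reducing constraint satisfaction to sparse linear algebra goes back to [3]. The leading-term argument in Proposition 1 is adapted from the rank extractors of [9], and the local checks in Proposition 2 follow the idea of Tanner codes [17]. What is new is a construction in which one satisfying assignment releases all the columns of $B$, while without such an assignment no sparse combination releases any of them.

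## 2. DICTIONARIES THAT ONLY PERFORM LINEAR APPROXIMATION

We first record what the two properties of section 1.4 mean for approximation.

**Lemma 1.** *If $A$ simulates $B$ with overhead $k$, then $\sigma_{K+k}(d;A)\le\sigma_K(d;B)$ for every norm, every $d$ and every $K$. If $A$ is $\zeta$-linear and $R^{-1}\|w\|_2\le\|w\|\le R\|w\|_2$ for all $w$, then*

$$
|\sigma_K(d;A)-e_K(d)|\le2R^2\zeta\|d\|\qquad\text{for all }d\text{ and all }K\le N .
$$

*Proof.* The first statement is immediate. For the second, let $w=f+Tf$ belong to a subspace that is $\zeta$-close to $F_r$. Since $\|f\|_2\le\|w\|_2$, we have $\|w-f\|\le R^2\zeta\min\{\|w\|,\|f\|\}$. A best approximation of $d$ from a subspace has norm at most $2\|d\|$. Applying this to a best $K$-term approximation, and then to a best approximation from $F_K$, gives the two inequalities. □

The next proposition, proven in Appendix A.1, adds to a matrix $S$ a much larger term that masks it.

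**Proposition 1.** *Let $H$ and $S$ be integer matrices of sizes $G\times M$ and $N\times M$, and let $\zeta\in(0,1)$ be rational. One can compute in polynomial time an integer $N\times G$ matrix $P$ such that*

$$
A=PH+S \tag{2}
$$

*has the following property. If $J$ indexes $r\le N$ linearly independent columns of $H$, then $\mathscr A_J$ is $\zeta$-close to $F_r$.*

**Remark 1.** All the $K$-sparse spans of a $\zeta$-linear dictionary nearly lie in $F_K$, however many distinct spans there are. The remainder in the expansion of [12] therefore cannot be bounded independently of the angles between these spans. In particular, the constant in [12, Proposition 4] needs such a dependence: two planar strips of half-width $\tau$ crossing at an angle $\phi$ meet in an area $4\tau^2/\sin\phi$. The leading term for a fixed dictionary is unaffected, and we do not use that proposition.

## 3. PRELIMINARIES TO LOCK A DICTIONARY

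### 3.1. Motivation

In (2), a vector $x$ with $Hx=0$ gives $Ax=Sx$. So $S$ becomes visible through the linear dependencies among the columns of $H$.

We put copies of the columns of $B$ in $S$, and design $H$ so that a satisfying assignment supplies the dependencies needed to expose any of them. Without such an assignment, sparse dependencies still exist, but they involve only a few blocks of $B$. A second, Vandermonde check then forces their image under $S$ to vanish.

### 3.2. Constraint Systems

A *constraint system* $\Phi$ has variables with values in an alphabet of size $q$, and $n$ constraints. Each constraint involves at most $D$ variables and is given by its list of accepted assignments. The number of constraints involving a variable $v$ is $\deg v\ge1$, so that $\sum_v\deg v\le Dn$. We write $\mathrm{opt}(\Phi)$ for the largest fraction of constraints satisfied by one assignment.

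A reduction from formulas to constraint systems has *soundness $s$* if satisfiable formulas give $\mathrm{opt}(\Phi)=1$ and the others give $\mathrm{opt}(\Phi)\le s$. We use three published results.

**Fact 1** (parallel repetition [16], applied to the bounded-degree instances of [7]). *For every fixed $s\in(0,1/2)$ there is a polynomial-time reduction with soundness $s$ and $q\le s^{-O(1)}$. Every constraint involves exactly two variables and has an accepted assignment, and the degrees are bounded in terms of $s$.*

**Fact 2** ([6]). *For every $\beta\in(0,1)$ there is a polynomial-time reduction with constant $D$ which, on formulas of length $\ell$, has $q\le2^{O((\log\ell)^\beta)}$ and soundness $2^{-\Omega((\log\ell)^\beta)}$.*

**Fact 3** (dispersers [19]). *Fix $\kappa\in(0,1)$. Given an integer $a$ and $\delta\in(0,1/2)$, one can compute in time $2^{O(a)}$ a map*

$$
f:\{1,\dots,2^a\}\times\{1,\dots,p\}\to\{1,\dots,2^{a'}\},\qquad a'=\Omega(a),\quad p=O\Big(1+\frac a{\log(1/\delta)}\Big),
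$$

*such that $f(X\times\{1,\dots,p\})$ has at least $\delta2^{a'}$ elements whenever $\#X\ge2^{\kappa a}$.*

Suppose that each variable $v$ is given a list $\Sigma_v$ of values. A constraint is *open* if it accepts an assignment whose values all belong to these lists. The following argument is standard.

**Lemma 2.** *Let $L\ge1$ and $\delta\in(0,1)$. If*

$$
\sum_v\deg(v)\,\#\Sigma_v\le Ln\qquad\text{and}\qquad\mathrm{opt}(\Phi)\le\frac\delta2\Big(\frac\delta{2L}\Big)^D,
$$

*then at most $\delta n$ constraints are open.*

*Proof.* The total size of the lists of the variables in a constraint is at most $L$ on average. It therefore exceeds $2L/\delta$ for at most $\delta n/2$ constraints.

Give each variable a uniformly random value from its list, or any value if the list is empty. Each of the remaining open constraints is satisfied with probability at least $(\delta/2L)^D$. By the bound on $\mathrm{opt}(\Phi)$, there are at most $\delta n/2$ of them. □

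### 3.3. The Lock

Let $B$ have $N$ rows and $M_0$ columns, and be given in the form

$$
B=[\,U_1C_1\ \cdots\ U_mC_m\,], \tag{3}
$$

where $U_g$ is an integer $N\times n_0$ matrix and $C_g$ is an integer matrix with $n_0$ rows. Every integer matrix has this form with $n_0=1$ and one column in each block.

Let $\Phi$ be a constraint system and let $k$ be an integer with $2\max\{Dn,n_0\}\le k\le N$. Put $m_0=\lfloor k/(2n_0)\rfloor$. For each $g\in\{1,\dots,m+m_0\}$, let $\Gamma(g)$ be a set of at most $p$ constraints. We assume that, for some $\delta\in(0,1)$,

$$
\text{every set of at most }\delta n\text{ constraints contains }\Gamma(g)\text{ for at most }m_0\text{ indices }g. \tag{4}
$$

Finally, put

$$
s_0=\frac\delta2\Big(\frac{\delta k}{8pD^2N}\Big)^D. \tag{5}
$$

**Proposition 2.** *From these data one can compute, in time polynomial in their size and in $q^{pD}$, integer matrices $H$ and $S$ with*

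$$
M\le(M_0+k)\,q^{pD}+qk+N \tag{6}
$$

*columns, such that $\operatorname{rank}H\ge N$ and the following hold.*

(i) *If $\mathrm{opt}(\Phi)=1$, then for every $u$ there is $x$ with $Hx=0$, $Sx=Bu$ and $\ell_0(x)\le\ell_0(u)+k$.*

(ii) *If $\mathrm{opt}(\Phi)\le s_0$, then $Hx=0$ and $\ell_0(x)\le N$ imply $Sx=0$.*

The proof is given in Appendix A.2.

**Corollary 1.** *Let $A=PH+S$ be obtained from Propositions 2 and 1. Then $A$ has rank $N$. It simulates $B$ with overhead $k$ if $\mathrm{opt}(\Phi)=1$, and it is $\zeta$-linear if $\mathrm{opt}(\Phi)\le s_0$.*

*Proof.* For each $K\le N$, the matrix $H$ has $K$ independent columns. By Proposition 1, the same columns of $A$ span a subspace that is $\zeta$-close to $F_K$. Taking $K=N$ gives the rank. The simulation follows from (i), because $Hx=0$ gives $Ax=Sx$.

Now let $\mathrm{opt}(\Phi)\le s_0$ and $\#J\le N$. Choose $J_0\subset J$ indexing a basis of the span of the columns of $H$ in $J$. By (ii), every linear relation among the columns of $H$ in $J$ also holds for $S$, and hence for $A$. Thus $\mathscr A_J=\mathscr A_{J_0}$, which is $\zeta$-close to $F_{\#J_0}$. □

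## 4. LOCKING AN ARBITRARY DICTIONARY

**Theorem 1.** *Fix $\beta\in(0,1)$ and $b\ge1$, and put*

$$
k=\big\lfloor N\,2^{-(\log N)^\beta}\big\rfloor. \tag{7}
$$

*There are $c_0>0$ and a deterministic polynomial-time algorithm with the following behavior. Its input is an integer matrix $B$ with $N$ rows and at most $N^b$ columns, a rational $\zeta\in(0,1)$, and a formula $\varphi$ of length at most $N^{c_0}$. Its output is an integer dictionary $A$ with $N$ rows and $N^{O(1)}$ columns.*

(i) *If $\varphi$ is satisfiable, then $A$ simulates $B$ with overhead $k$.*

(ii) *If $\varphi$ is unsatisfiable, then $A$ is $\zeta$-linear.*

*Proof.* Write $B$ as in (3) with $n_0=1$, so that $m\le N^b$ and $m_0=\lfloor k/2\rfloor$. Fix $\beta'\in(\beta,1)$. Pad $\varphi$ to length $\lfloor N^{c_0}\rfloor$ and apply Fact 2 with exponent $\beta'$. This gives a system $\Phi$ with

$$
n\le N^{O(c_0)},\qquad q\le2^{O((\log N)^{\beta'})},\qquad\text{soundness }s\le2^{-\Omega((\log N)^{\beta'})}.
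$$

Choose $\delta$ with $\log(1/\delta)$ of order $(\log N)^{\beta'}$ and $\delta^{2(D+1)}\ge s$.

Apply Fact 3 with $a=\lceil b\log_2N\rceil+1$, with $\kappa=1/(2b)$, and with $3\delta$ in place of $\delta$. Then

$$
2^a\ge m+m_0,\qquad2^{\kappa a}\le2\sqrt N\le m_0,\qquad p=O\big((\log N)^{1-\beta'}\big).
$$

Take $c_0$ small enough that $n\le\min\{2^{a'},\sqrt N\}$. In particular $2Dn\le k$.

Number the constraints modulo $n$, and let $\Gamma(g)$ consist of the residues of $f(g,1),\dots,f(g,p)$. A set of at most $\delta n$ residues has at most $2\delta2^{a'}$ preimages in $\{1,\dots,2^{a'}\}$. By Fact 3, it contains $\Gamma(g)$ for fewer than $2^{\kappa a}$ indices $g$. This proves (4).

Since $\beta<\beta'$, formula (5) gives

$$
s_0\ge\delta^{D+1}\,2^{-O((\log N)^\beta)}\ge\delta^{2(D+1)}\ge s .
$$

Also $q^{pD}=N^{O(1)}$. Corollary 1 completes the proof. □

**Remark 2.** The subspaces $F_K$ may be replaced by the spans of the first $K$ vectors of any rational basis. It suffices to apply the theorem in that basis and to divide $\zeta$ by its condition number.

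## 5. STATISTICAL MEANING OF THE RESULT

For each $N$, suppose that we are given a norm, a tolerance $\tau$, a law $\mu$ supported in $\{\|d\|\le\theta\}$, and an integer matrix $B$ with $N$ rows that is computable in time $N^{O(1)}$. We assume that $\theta/\tau$, and the constant $R$ of Lemma 1, are at most $2^{N^{O(1)}}$. Let $k$ be as in (7).

**Corollary 2.** *Suppose that, for each $N$, there are integers $K$ and $K'$ with $K+k\le K'\le N$ such that*

$$
\mu\big(\sigma_K(d;B)\le\tau\big)\ge0.9\qquad\text{and}\qquad\mu\big(e_{K'}(d)\le2\tau\big)\le0.1 .
$$

(i) *It is NP-hard to distinguish dictionaries with $\mu(\mathrm{val}_A(d)\le K+k)\ge0.9$ from dictionaries with $\mu(\mathrm{val}_A(d)\le K')\le0.1$.*

(ii) *Suppose also that $\mu$ is a law on rational vectors that can be sampled in polynomial time, and that $K'$ and the test $\|w\|\le\tau$ are computable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, for every dictionary of the first kind and with probability at least $1/2$, a feasible $u$ with $\ell_0(u)\le K'$.*

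*Proof.* Given a formula, take $N$ to be a sufficiently large power of its length, and apply Theorem 1 with $\zeta\le\tau/(2R^2\theta)$. By Lemma 1, a satisfiable formula gives a dictionary of the first kind. For an unsatisfiable formula, $\mathrm{val}_A(d)\le K'$ implies $e_{K'}(d)\le2\tau$. This proves (i).

For (ii), sample $d$, run the algorithm and check its output. The check succeeds with probability at least $1/2$ in the first case and at most $0.1$ in the second. □

**Remark 3.** For example, let the coordinates of $d$ be independent, equal to $\pm1$ with total probability $\varrho=2^{-\lceil(\log N)^\beta\rceil}$ and to $0$ otherwise. Take the Euclidean norm, $\tau^2=\varrho N/16$ and $B=\mathrm I_N$. It is then NP-hard to decide whether a typical datum needs at most $3N2^{-(\log N)^\beta}$ columns or more than $N/2$.

## 6. ILLUSTRATION: EUCLIDEAN NORMS

In this section and the next, $\|\cdot\|=\|\cdot\|_2$ and $d$ is uniform in the Euclidean ball of radius $\theta$. By scaling we take $\theta=1$ and $\tau=t$, where $t\in(0,1)$ is a fixed rational number. An event is *typical* if its probability is at least $1-e^{-cN}$, for some $c>0$ depending only on the fixed parameters. For $\lambda>1$, put

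$$
K_{\min}=\frac{\log(1/t)}{\log\lambda}\,N,\qquad K_{\max}=(1-t^2)N .
$$

An algorithm receives $A$, may read polynomially many binary digits of $d$, and returns a support $J$. The support is *feasible* if $\operatorname{dist}(d,\mathscr A_J)\le t$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $\lambda$ be a constant that is large enough in terms of $t$ and $\varepsilon$, or let $\lambda=N^\gamma$ for a fixed rational $\gamma>0$. Consider dictionaries with at most $\lambda N$ columns.*

(i) *For every such dictionary, typically*
$$
(1-\varepsilon)K_{\min}\le\mathrm{val}_A(d)\le(1+\varepsilon)K_{\max}.
$$
*The upper bound is typically achieved by any fixed set of $\min\{N,\lfloor(1+\varepsilon)K_{\max}\rfloor\}$ independent columns.*

(ii) *It is NP-hard to distinguish between the following two cases:*

  (a) *$\mathrm{val}_A(d)\le(1+\varepsilon)K_{\min}$ for every $d$ in the ball;*

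  (b) *typically, $\mathrm{val}_A(d)>(1-\varepsilon)K_{\max}$.*

(iii) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every dictionary satisfying* (a) *and with probability at least $N^{-O(1)}$, a feasible support of size at most $(1-\varepsilon)K_{\max}$.*

Part (i) is the known volume bound; see [1, 13]. Parts (ii) and (iii) show that it cannot be sharpened by efficient computation. The ratio $K_{\max}/K_{\min}$ is (1). The same ratio is the threshold for estimating $\mathbb E\,\mathrm{val}_A(d)$, since $0\le\mathrm{val}_A(d)\le N$.

To keep the leading constant, we lock a block-diagonal dictionary of the kind used in [13]. Its blocks come from the following classical covering bound, whose algorithmic form is proven in Appendix A.3.

**Lemma 3.** *Fix a rational $t_0\in(0,1)$ and $\nu>0$. For large $n_0$, one can compute in time $2^{O(n_0)}$ an integer matrix $C_0$, with $n_0$ rows and at most $t_0^{-(1+\nu)n_0}$ columns, such that every $w\in\mathbb R^{n_0}$ is within $t_0\|w\|_2$ of a multiple of one column.*

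The proof of Theorem 2 is given in Appendix A.4.

## 7. A VARIANT WITH BOUNDED ENTRIES

The matrix $P$ of Proposition 1 has entries with polynomially many digits. This is not needed for a gap of order $\log\lambda$.

**Theorem 3.** *There are $c_1,c_2>0$, depending only on $t$, such that for every large enough constant $\lambda$ there is a constant $\Lambda$ with the following property. Consider dictionaries with at most $\lambda N$ columns, with integer entries in $[-\Lambda,\Lambda]$, and with at most $\Lambda$ nonzero entries in each row and each column. It is NP-hard to distinguish between the following two cases:*

(a) *typically, there is $u$ with $\|Au-d\|_2\le t$, $\ell_0(u)\le c_1N/\log\lambda$ and $\|u\|_2\le\Lambda$;*

(b) *typically, $\mathrm{val}_A(d)>c_2N$.*

The proof is given in Appendix A.5.

## 8. CONCLUSION AND PERSPECTIVES

Averaging over the data does not make the sparsest approximation in a general dictionary tractable. In the Euclidean setting of Theorem 2, the best dictionaries of a given size cannot be efficiently told from the worst ones, unless $\mathrm P=\mathrm{NP}$. An efficient method for rating dictionaries by their average performance must therefore use some structure of the dictionary. Theorem 3 shows that sparsity and bounded entries are not enough.

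Several questions remain open.

- In the satisfiable case, our dictionaries reach the stated performance easily once a satisfying assignment is known. We do not know whether isotropic data stay hard after unlimited preprocessing of the dictionary.
- The overhead (7) comes from the soundness in Fact 2. It is natural to ask whether it can be lowered to $N^{1-c}$ for some $c>0$.
- We do not know whether the leading constant in (1) remains the threshold for the dictionaries of Theorem 3.

## APPENDIX

### A.1. Proof of Proposition 1

Put

$$
P_{il}=\alpha^{(N+1-i)l},\qquad1\le i\le N,\quad1\le l\le G,
$$

and regard $\alpha$ for now as an indeterminate. Fix $J$ as in the statement. Let $H_l$ and $S_i$ denote rows of $H$ and $S$ restricted to $J$. Row $i$ of $A$, restricted to $J$, is

$$
S_i+\sum_{l=1}^G\alpha^{(N+1-i)l}H_l .
$$

For $a=1,\dots,r$, let $l_a$ be the largest $l$ such that $H_l,\dots,H_G$ have rank at least $a$. Then $l_1>\dots>l_r\ge1$, and the rows $H_{l_1},\dots,H_{l_r}$ are independent. Moreover, the $a$th largest index in any independent family of rows is at most $l_a$. Put

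$$
E=\sum_{a=1}^r(N+1-a)\,l_a .
$$

Consider the minor on the columns $J$ and the rows $i_1<\dots<i_r$, and expand it by multilinearity in the rows. A term is specified by indices $l(1),\dots,l(r)\in\{0,\dots,G\}$, where $l(a)=0$ stands for $S_{i_a}$. It equals an integer determinant times $\alpha$ raised to the power $\sum_a(N+1-i_a)\,l(a)$.

If this determinant is nonzero, the chosen rows of $H$ are independent. Hence the decreasing rearrangement $(l'_a)$ of $(l(a))$ satisfies $l'_a\le l_a$. By the rearrangement inequality and $i_a\ge a$,

$$
\sum_a(N+1-i_a)\,l(a)\le\sum_a(N+1-i_a)\,l'_a\le E .
$$

Equality in the second step forces $i_a=a$ and $l'_a=l_a$ for all $a$. Both sequences are then strictly decreasing, so equality in the first step forces $l(a)=l_a$. This single term has a nonzero determinant. Thus the minor on the first $r$ rows has degree exactly $E$, and every other minor has degree less than $E$.

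Let $h\ge1$ bound the absolute values of the entries of $H$ and $S$, and put $Q=(G+1)^NN!\,h^N$. In each minor, the absolute values of the coefficients sum to at most $Q$. Now take

$$
\alpha=\lceil2NQ/\zeta\rceil .
$$

The minor on the first $r$ rows has absolute value at least $\alpha^E/2$, and each other minor has absolute value at most $Q\alpha^{E-1}$. By Cramer's rule, $\mathscr A_J$ is the graph of a map $T:F_r\to F_r^\perp$ whose entries are at most $2Q/\alpha$ in absolute value. Hence $\|T\|\le\zeta$.

The choice of $\alpha$ does not depend on $J$. The entries of $P$ have $O(NG\log\alpha)$ digits, so the computation takes polynomial time. □

### A.2. Proof of Proposition 2

*The blocks.* For $m<g\le m+m_0$, put $C_g=\mathrm I_{n_0}$ and $U_g=0$, and call these blocks *dummy*. Let

$$
C=\operatorname{diag}(C_1,\dots,C_{m+m_0}),\qquad U=[\,U_1\ \cdots\ U_{m+m_0}\,],
$$

so that $UC=[\,B\ \ 0\,]$. Let $W$ be the matrix with $(m+m_0)n_0$ columns whose $i$th column is $(1,i,\dots,i^{m_0n_0-1})^\top$. Any $m_0n_0$ columns of $W$ are independent.

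Put $\rho=\lfloor k/(2Dn)\rfloor$ and $\rho_v=\rho\deg v$. Then

$$
\rho\ge\frac k{4Dn},\qquad\sum_v\rho_v\le\frac k2,\qquad m_0n_0\le\frac k2. \tag{8}
$$

*The columns.* There are three kinds.

- For each variable $v$ and each value $\xi$, there are $\rho_v$ *keys*. They *meet* the pair $(v,\xi)$.
- Each column of $C$ in block $g$ has one *copy* for every assignment $\omega$ of the variables of $\Gamma(g)$ that satisfies all the constraints of $\Gamma(g)$. This copy meets the pairs $(v,\omega(v))$.
- There are $N$ *free* columns, which meet no pair.

This gives (6), and every column meets at most $pD$ pairs. Let $Z$ be the matrix that has, at each copy, the corresponding column of $C$, and that vanishes at the other columns. Put $S=UZ$.

*The rows of $H$.* There are also three kinds.

- Each pair $(v,\xi)$ has $\rho_v$ rows. In these rows, the $i$th column that meets $(v,\xi)$ has the entries $1,i,\dots,i^{\rho_v-1}$, and all other columns vanish.
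- The rows of $WZ$ are rows of $H$.
- There are $N$ rows that carry an identity matrix on the free columns and vanish elsewhere.

The last rows give $\operatorname{rank}H\ge N$. In the rows of $(v,\xi)$, any $\rho_v$ columns meeting that pair are independent. In particular, its keys form a basis there.

*Assertion (i).* Let $\omega^*$ satisfy $\Phi$, and let $u$ be given. The last $m_0n_0$ columns of $W$ form an invertible matrix. So we can extend $u$ by coefficients on the dummy columns to a vector $\tilde u$ with $WC\tilde u=0$.

Place each coefficient of $\tilde u$ on the copy defined by the restriction of $\omega^*$. The image of the resulting vector under $H$ vanishes outside the rows of the pairs $(v,\omega^*(v))$. Cancel it with the keys of these pairs, and call the result $x$. Then $Hx=0$ and $Sx=UC\tilde u=Bu$. By (8),

$$
\ell_0(x)\le\ell_0(u)+m_0n_0+\sum_v\rho_v\le\ell_0(u)+k .
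$$

*Assertion (ii).* Let $Hx=0$ and $\ell_0(x)\le N$. Let $\Sigma_v$ be the set of values $\xi$ such that some column in the support of $x$ meets $(v,\xi)$.

The columns of the support that meet such a pair are linearly dependent in its rows, so there are more than $\rho_v$ of them. Counting incidences gives

$$
\sum_v\rho\deg(v)\,\#\Sigma_v\le pDN .
$$

By (8) and (5), Lemma 2 applies with $L=4pD^2N/k$. Hence at most $\delta n$ constraints are open.

If the support contains a copy of a column of block $g$, then all the constraints of $\Gamma(g)$ are open. By (4), this happens for at most $m_0$ blocks, counting the dummy ones. Therefore $Zx$ has at most $m_0n_0$ nonzero entries. Since $WZx=0$, we get $Zx=0$, and so $Sx=0$. □

### A.3. Proof of Lemma 3

Let $\phi=\arcsin t_0$, and choose a small $\psi>0$ with $\sin(\phi-3\psi)\ge t_0^{1+\nu/2}$. Call *candidates* the nonzero integer vectors of norm at most $R\sqrt{n_0}$. For a large constant $R$, rounding shows that every direction is within an angle $\psi$ of a candidate. By a volume bound, there are $2^{O(n_0)}$ candidates.

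Fix $\phi'\in(\phi-2\psi,\phi-\psi)$ with rational cosine. A spherical cap of angular radius $\phi-3\psi$ has normalized measure

$$
\eta\ge t_0^{(1+\nu/2)n_0}e^{-o(n_0)} .
$$

For any set $Y$ of candidates, averaging gives a direction within $\phi-3\psi$ of at least $\eta\,\#Y$ members of $Y$. Some candidate is then within $\phi'$ of all these members.

Repeatedly select a candidate that is within $\phi'$ of the largest number of candidates not yet covered. All candidates are covered after $O(n_0/\eta)$ steps, which is at most $t_0^{-(1+\nu)n_0}$ for large $n_0$. Every direction is within $\phi'+\psi<\phi$ of a selected vector. □

### A.4. Proof of Theorem 2

For fixed $\nu>0$, we typically have $\|d\|_2\ge1-\nu$. We also use two standard estimates for a fixed subspace $V$ of dimension $K$; see [4]. First,

$$
\mathbb P\Big(\Big|\frac{\operatorname{dist}(d,V)^2}{\|d\|_2^2}-\frac{N-K}N\Big|>\nu\Big)\le2e^{-c\nu^2N}, \tag{9}
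$$

with an absolute constant $c>0$. Second, for $t'\in(0,1)$ and $K<(1-t'^2)N$,

$$
\mathbb P\big(\operatorname{dist}(d,V)\le t'\|d\|_2\big)\le t'^{\,N-K}e^{N\mathsf h(K/N)/2}, \tag{10}
$$

where $\mathsf h$ is the binary entropy.

*Assertion (i).* The upper bound follows from (9). For the lower bound, take $K=\lfloor(1-\varepsilon)K_{\min}\rfloor$ and $t'=t/(1-\nu)$. Sum (10) over the at most $(e\lambda N/K)^K$ supports of size $K$. The logarithm of the sum is at most

$$
N\big[(1-\varepsilon)\log(1/t)-\log(1/t')+o(1)\big],
$$

where $o(1)$ tends to $0$ as $\lambda\to\infty$. The bracket is negative for small $\nu$ and large $\lambda$.

*Assertion (ii): the dictionary to be locked.* Let $\nu>0$ be a rational number that is small in terms of $t$ and $\varepsilon$. Choose a rational $t_0<1$ with $\log(1/t_0)\le\nu$, and put

$$
n_0=\Big\lfloor\frac{(1-2\nu)\log\lambda}{\log(1/t_0)}\Big\rfloor,\qquad m=\Big\lceil\frac N{n_0}\Big\rceil,\qquad k=\Big\lfloor\frac{\nu N}{\log\lambda}\Big\rfloor .
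$$

Lemma 3 gives, in time $\lambda^{O(1)}$, a matrix $C_0$ with at most $\lambda^{1-\nu}$ columns. Let $B$ consist of the first $N$ rows of the block-diagonal matrix with $m$ blocks $C_0$. It has the form (3).

Extend $d$ by zeros to $\mathbb R^{mn_0}$. In each block, apply Lemma 3 to the successive residuals $j=\lceil\log(1/t)/\log(1/t_0)\rceil$ times. This gives $\sigma_{jm}(d;B)\le t$ for every $d$ in the ball. For small $\nu$ and large $\lambda$,

$$
jm+k\le\Big(\frac{\log(1/t)+\nu}{1-3\nu}+\nu\Big)\frac N{\log\lambda}\le(1+\varepsilon)K_{\min}. \tag{11}
$$

*Assertion (ii): the lock.* We take $N$ to be a sufficiently large power of the length of the formula, so that the system $\Phi$ below has $n\le m$ and $2Dn\le k$.

Take $p=1$, and assign the $m+m_0\le2m$ blocks cyclically to the constraints. Each constraint receives at most $3m/n$ blocks. Hence (4) holds with $\delta=\nu/(7\log\lambda)$, which is at most $m_0/(3m)$. By (5), we have $s_0\ge(\log\lambda)^{-2D-2}$ for large $\lambda$.

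If $\lambda$ is constant, use Fact 1 with $s=(\log\lambda)^{-6}$, so that $q\le(\log\lambda)^{O(1)}$. If $\lambda=N^\gamma$, use Fact 2 with $\beta=1/2$, so that $q=N^{o(1)}$. In both cases the soundness is at most $s_0$ and $4q^D\le\lambda^\nu$. Then (6) gives

$$
M\le4N\lambda^{1-\nu}q^D\le\lambda N .
$$

Let $A$ be given by Corollary 1 with $\zeta=\nu$. If the formula is satisfiable, Lemma 1 and (11) give (a).

If it is not, put $K=\lfloor(1-\varepsilon)K_{\max}\rfloor$. Then $1-K/N\ge t^2+\varepsilon(1-t^2)$. For small $\nu$, Lemma 1 and (9) show that typically

$$
\sigma_K(d;A)\ge e_K(d)-2\nu>t+\nu. \tag{12}
$$

This gives (b).

*Assertion (iii).* Suppose that such an algorithm exists. Given a formula, build $A$ as above. Sample enough digits of $d$ to run the algorithm and to know a rational $\tilde d$ with $\|\tilde d-d\|_2\le\nu/2$. This can be done in polynomial time, with an exponentially small error in total variation.

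Accept if the returned support satisfies $\#J\le K$ and $\operatorname{dist}(\tilde d,\mathscr A_J)\le t+\nu/2$. This test only needs rational linear algebra. For a satisfiable formula we accept with probability at least $N^{-O(1)}$. For an unsatisfiable one, (12) makes the probability exponentially small. Polynomially many repetitions decide satisfiability with bounded error. □

### A.5. Proof of Theorem 3

*Parameters.* Put $\nu=\min\{t^2,1-t^2\}/8$ and $t_0=t/2$. Fix $\delta>0$, depending only on $t$, such that typically every set of at most $2\delta N$ coordinates carries at most $\nu\|d\|_2^2$ of the squared norm. This is possible by (9) and a union bound. Put

$$
n_0=\Big\lfloor\frac{\log\lambda}{4\log(1/t_0)}\Big\rfloor,\qquad n_1=\lfloor\nu n_0\rfloor .
$$

Lemma 3, with $1$ in place of $\nu$, gives a matrix $C_0$ with at most $\sqrt\lambda$ columns.

Apply Fact 1 with $s=(\delta/2)(\delta/2n_0)^2$, so that $q\le(\log\lambda)^{O(1)}$. By adding values that no constraint accepts, we may assume that $q\ge n_1$. Below, *bounded* means bounded in terms of $t$ and $\lambda$.

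*The dictionary.* Use one block $C_0$ for each constraint $g$, with $\Gamma(g)=\{g\}$. Form the keys, the copies, the matrix $Z$ and the rows of the pairs $(v,\xi)$ as in Appendix A.2, with $\rho=1$. There are no dummy blocks and no free columns.

Let $H^v$ consist of the rows of all the pairs $(v,\xi)$ with a given $v$. It has bounded entries and boundedly many nonzero columns. Apply Proposition 1 to these columns, with $S=0$, $\zeta=1/2$ and $n_1\deg v$ in place of $N$. We obtain a bounded integer matrix $P_v$, with $n_1\deg v$ rows, that is injective on the span of any $n_1\deg v$ columns of $H^v$.

For a bounded integer $\alpha$ chosen below, define

$$
Ax=\big(Zx,\ (\alpha P_vH^vx)_v\big).
$$

We call the first $nn_0$ coordinates *main* and the other $2nn_1$ coordinates *auxiliary*. Thus $N=n(n_0+2n_1)\le2nn_0$, and $M\le n\sqrt\lambda\,q^2+2nq\le\lambda N$.

The entries of $A$ are bounded, and so is the number of nonzero entries in each row and column. Since $q\ge n_1$, the keys span the auxiliary coordinates. The copies then span the main ones, so $A$ has rank $N$. By (9), the auxiliary coordinates typically carry at most $3\nu\|d\|_2^2$.

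*The satisfiable case.* In each block, approximate $d$ by a multiple of one column of $C_0$, and use the copy that agrees with a fixed satisfying assignment. Cancel all the vectors $H^vx$ with keys.

This uses at most $3n\le3N/n_0$ columns. Each coefficient is a bounded linear function of boundedly many coordinates of $d$, and each coordinate enters boundedly many coefficients. Hence $\|x\|_2$ is bounded. Typically, the squared error is at most $t_0^2+3\nu<t^2$. This is (a).

*The unsatisfiable case.* Suppose that $\ell_0(x)\le\delta n_1n/2$ and $\|Ax-d\|_2\le t$. Then $\|Ax\|_2\le2$.

Call $v$ *heavy* if more than $n_1\deg v$ columns of the support meet a pair $(v,\xi)$. Every column meets at most two pairs, so at most $2\ell_0(x)/n_1\le\delta n$ constraints involve a heavy variable.

Let $\Sigma_v$ now be the set of $\xi$ such that more than $\deg v$ columns of the support meet $(v,\xi)$. Then

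$$
\sum_v\deg(v)\,\#\Sigma_v\le2\ell_0(x)\le n_0n .
$$

By Lemma 2, at most $\delta n$ constraints are open. Call a constraint *closed* if it is not open and involves no heavy variable. All but $2\delta n$ constraints are closed.

Let $j$ be a copy in the support whose constraint is closed. It meets a pair $(v,\xi)$ such that $v$ is not heavy and $\xi\notin\Sigma_v$. Let $x'$ be any vector supported in the support of $x$. If $P_vH^vx'=0$, then $H^vx'=0$, because $v$ is not heavy. This gives $x'_j=0$, because at most $\deg v$ columns of the support meet $(v,\xi)$.

So on this support, $x_j$ is a linear function of $P_vH^vx$. Only boundedly many local configurations occur, and hence

$$
|x_j|\le\Lambda_1\|P_vH^vx\|_2
$$

for a bounded $\Lambda_1$. We sum the squares over $j$, each variable being used boundedly many times. The part of $Ax$ in the main blocks of the closed constraints then has norm at most $\Lambda_2\|Ax\|_2/\alpha\le2\Lambda_2/\alpha$, where $\Lambda_2$ is bounded and does not depend on $\alpha$.

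On the other hand, the closed constraints typically carry at least

$$
(1-4\nu)\|d\|_2^2\ge\frac{1+t^2}2\,\|d\|_2^2 ,
$$

simultaneously for all $x$. Fix $t'$ with $t<t'<\sqrt{(1+t^2)/2}$. The part of $d$ in these blocks typically has norm at least $t'$. Choosing $\alpha>2\Lambda_2/(t'-t)$ contradicts $\|Ax-d\|_2\le t$.

Hence, typically, $\mathrm{val}_A(d)>\delta n_1n/2\ge\delta\nu N/8$. This is (b). □
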